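# Minimax risk of learning low-rank softmax models from short documents

Claude

*Autonomous unpublished manuscript*

We ask what a corpus of short documents reveals about a low-rank softmax model. Each of $k$ documents has $m$ i.i.d. tokens from $\mathrm{softmax}(Vh)$. The embedding matrix $V\in\mathbb R^{d\times r}$ is unknown, each document draws its context $h$ from an unknown distribution, and no norm bound is imposed. The goal is to estimate the token distribution of a new document from $N$ of its tokens. For $r\le d$, $N\ge m$ and $k\le 2^{r/2-5}$, we prove that the minimax KL risk is $\min\{1,\ d/N,\ r/m+rd/(km)\}$ up to factors polylogarithmic in $kdN$. The term $r/m$ therefore survives both a larger corpus and a longer test document. When $k$ is unrestricted, $r$ is fixed and $d\to\infty$, we find a threshold at $m=r/2+O(1)$. If $m\le r/2-1$, the total variation risk stays bounded away from zero even with $N=d$. If $m\ge r/2+3$, it tends to zero with $N=\mathrm{polylog}(d)$. For low-rank probability matrices, in contrast, two tokens per document suffice at every rank.

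## 1 Introduction

Word embedding models and the output layers of language models assign token $y\in[d]$ the probability

$$p_h(y)=\frac{\exp\langle v_y,h\rangle}{\sum_{y'}\exp\langle v_{y'},h\rangle},$$

where $v_y\in\mathbb R^r$ embeds the token and $h\in\mathbb R^r$ embeds the context. Rathnashyam, Amiri and Gittens [RAG] study the estimation of a $k\times d$ context-token table from $n$ samples. Under regularity assumptions they give the total variation rate $\sqrt{r(k+d)/n}$, up to a logarithm, whether the probabilities or the logits have rank $r$.

With $m=n/k$ tokens per context, the square of this rate is $r/m+rd/(km)$. The first term is the cost of estimating every context, and it is large when contexts are many and rarely seen. Representation learning, however, has no use for the training contexts. It needs only the token embeddings, which are then applied to new contexts. One may hope that for this purpose the term $r/m$ disappears, as it does when the probabilities have low rank. We show that for softmax models it remains.

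**Contributions.**

1. For $r\le d$, $N\ge m$ and $k\le 2^{r/2-5}$, we determine the minimax KL and squared Hellinger risks on a new context up to factors polylogarithmic in $kdN$. If $r\ge C\log^3(kdN)$, the lower bound needs only logits of logarithmic range.
2. In the same range of $r$ and $k$, the lower bound extends to learned embeddings of any dimension up to $d/\mathrm{polylog}(kdm)$.
3. For fixed $r$, growing $d$ and unrestricted $k$, we locate the required document length at $r/2+O(1)$. If $m\le r/5$ and $d/N\to\infty$, the total variation risk tends to its largest possible value, $1$.

**Implications.** The two notions of low rank have the same rate for estimating a table, but they behave very differently for learning a representation. In the worst case over softmax models, and in the range above, documents beyond the first $d$ reduce the KL risk by at most polylogarithmic factors.

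### 1.1 Applications

- **Embeddings from short texts.** Queries and messages supply many contexts with few tokens each. Our bounds limit the embedding dimension that such a corpus can be guaranteed to support.
- **Length generalization.** Our KL risk is the excess log loss on token $N+1$ of an exchangeable sequence, after training at length $m$. With $V$ known it is $\tilde O(r/N)$. With $V$ learned, and $r\le m\le N\le d\le k\le2^{r/2-5}$, it is $\tilde\Theta(r/m)$.
- **Design of count experiments.** A fixed budget of samples can be spent on many shallow rows or on fewer deep ones. For log-linear factor models our rate favors depth.

### 1.2 Roadmap

Section 3 states the minimax rate (Theorem 2), its consequence for embeddings (Corollary 3), and the threshold results (Theorems 4 and 5). Section 4 derives Theorem 2, Corollary 3 and Theorem 4 from a few lemmas. Appendix A proves the remaining statements, and Appendix B lists the classical results we use.

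## 2 Background and related works

Throughout, $c$ and $C$ denote positive absolute constants, and $d\ge2$.

### 2.1 Probability theory preliminary

We use the KL divergence $D_{\rm KL}$, the distance $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$, and the squared Hellinger distance $H^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. They satisfy

$$H^2\le D_{\rm KL},\qquad H^2\le 2\,\mathrm{TV},\qquad \mathrm{TV}\le\sqrt{D_{\rm KL}/2}.$$

For a signed measure $\nu$, we write $|\nu|$ for its variation and $\|\nu\|$ for the mass of $|\nu|$.

### 2.2 Linear algebra preliminary

For $V\in\mathbb R^{d\times r}$ with rows $v_y$, let $\mathcal F_V=\{p_h:h\in\mathbb R^r\}$. For each $p\in\mathcal F_V$, the quantity $-\log p(y)$ is nonnegative and is an affine function of $v_y$.

Polynomial embeddings can represent sparse distributions. Let $A\subseteq[d]$ have at most $\ell$ elements, let $\xi$ be positive on $A$, and let $P$ be a polynomial of degree below $\ell$ that agrees with $\log\xi$ on $A$. As $\lambda\to\infty$,

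$$\exp\Big(P(y)-\lambda\prod_{x\in A}(y-x)^2\Big)\longrightarrow \xi(y)\mathbf 1\{y\in A\}.\tag{1}$$

The exponent has degree at most $2\ell$. This is the neighborliness of cyclic polytopes [Gal63].

### 2.3 Learning theory preliminary

The minimax risk is the smallest worst-case expected loss of a possibly randomized estimator. Our lower bounds use Assouad's method [Tsy09] with priors whose moments match. The priors come from duality with a polynomial inequality, as in [WY16]. Our upper bounds use Bayes mixtures over finite covers [YB99] and minimum distance estimation [DL01].

### 2.4 Related works

Estimation of an entire low-rank probability matrix is studied in [HKKV18, JO20, CKT24], and the softmax version in [RAG]. Our generative model is that of [ALL+16], with one context per document and no distributional assumption on contexts or embeddings.

The contexts are incidental parameters in the sense of Neyman and Scott [NS48]. In regular models their effect on the shared parameter is a bias that can be corrected [HN04]. Our lower bound applies to every estimator.

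For mixtures supported on a low-dimensional subspace, [RSS14, LRSS15] recover the subspace from documents of length two. Proposition 1 is a simple form of that fact. Their lower bounds on document length concern recovery of the mixing distribution, which we do not ask for.

The closest work is by Aliakbarpour et al. [ABB+24]. For realizable halfspace classification over an unknown $r$-dimensional linear representation, they show that $r+2$ examples per task are necessary and sufficient. Their learner rejects a representation when a labeled sample is inconsistent with it. In our problem every document is consistent with every $V$, and the threshold is about half the dimension. The counting step in Lemma 10 resembles their subsampling argument. Neighborliness has also been used to study what a softmax layer can express [ZLL26].

## 3 Model classes and observation model

### 3.1 Observation model

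A *source* is a distribution $\mu$ over probability vectors on $[d]$, which we call contexts. We draw $p_1,\dots,p_k,p$ independently from $\mu$. The estimator sees $m$ i.i.d. tokens from each $p_i$ and $N$ i.i.d. tokens from $p$, and outputs a distribution $\hat p$. A training document thus has law $\int p^{\otimes m}d\mu$.

Suppose every context is moved by at most $\delta$ in total variation. The law of the data then moves by at most $(km+N)\delta$. Hence the $H^2$ or TV risk of any estimator changes by at most

$$2(km+N)\delta+4\sqrt\delta.\tag{2}$$

Lower bounds may therefore use contexts in the closure of $\mathcal F_V$.

### 3.2 Model classes and main results

**(M1) Low-rank probabilities.** The source is supported on an unknown $r$-dimensional subspace of $\mathbb R^d$.

**Proposition 1.** *In (M1) with $m\ge2$, some estimator satisfies*

$$\mathbf E\,\mathrm{TV}(p,\hat p)\le C\big(\sqrt{r/N}+(rd^2/k)^{1/4}\big).$$

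**(M2) Low-rank softmax.** The source is supported on $\mathcal F_V$ for an unknown $V\in\mathbb R^{d\times r}$. Let $\mathfrak R_{\rm KL}$, $\mathfrak R_{\rm H}$ and $\mathfrak R_{\rm TV}$ be the minimax risks over this class for the losses $D_{\rm KL}(p\|\hat p)$, $H^2(p,\hat p)$ and $\mathrm{TV}(p,\hat p)$.

**Theorem 2.** *Let $r\le d$, $N\ge m$ and $k\le2^{r/2-5}$. Put $\Lambda=\log(kdN)$ and*

$$\psi=\min\Big\{1,\ \frac dN,\ \frac rm+\frac{rd}{km}\Big\}.$$

*Then*

$$\frac{c\,\psi}{\log^3(2k)}\le\mathfrak R_{\rm H}\le\mathfrak R_{\rm KL}\le C\Lambda\,\psi .$$

*If also $r\ge C\Lambda^3$, the lower bound $c\psi/\Lambda^5$ holds over sources whose contexts give every token probability at least $(kdN)^{-C}$.*

So, up to logarithms, one cannot beat the better of two simple strategies. One ignores the corpus. The other cuts the test document to length $m$ and estimates the whole table.

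**Corollary 3.** *Let $r\le d$, $k\le 2^{r/2-5}$ and $R\le cd/(\log^3(2k)\log(dm))$. For every estimator $\hat V\in\mathbb R^{d\times R}$ computed from the corpus, some source in (M2) satisfies*

$$\mathbf E\inf_{q\in\mathcal F_{\hat V}}D_{\rm KL}(p\|q)\ge\frac{c}{\log^3(2k)}\min\Big\{1,\ \frac rm+\frac{rd}{km}\Big\}.$$

We next drop the limit on the number of documents.

**Theorem 4.** *Let $r\le d$.*

*(a) If $m\le r/2-1$ and $N\le d$, then $\mathfrak R_{\rm TV}\ge c/m^3$ for every $k$.*

*(b) If $m\ge\lfloor r/2\rfloor+3$ and $k\ge(dN)^{2r+15}$, then*

$$\mathfrak R_{\rm TV}\le\Big(\frac{(Cr\log(dN))^r}{N}\Big)^{1/3}.$$

The length in (b) does not depend on the target accuracy. For large $r$ it is also smaller than the number of parameters of a single context. For somewhat shorter documents, the failure in (a) is complete.

**Theorem 5.** *For every $m\ge1$ and $\gamma\in(0,1)$ there is $A=A(m,\gamma)$ with the following property. If $r\ge5m$ and $d\ge AN$, then $\mathfrak R_{\rm TV}\ge1-\gamma$ for every $k$.*

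## 4 Proofs of main results

### 4.1 Lower bound overview

We encode hidden bits in contexts that spread their mass over many tokens. By (1), the same embeddings can also produce contexts that concentrate on a few arbitrary tokens. We choose the frequencies of these sparse contexts so that they cancel the trace of the hidden bits in short documents.

**Lemma 6.** *Consider sources indexed by $\theta\in\{\pm1\}^I$, and let $0<a\le1/2$. Suppose each $e\in I$ has a pair of tokens and an event $\mathcal E_e$ in the draw of the test context such that:*

1. *$\mathcal E_e$ has probability $\rho$ under every $\theta$, and on it the two tokens have probabilities $w(1+a\theta_e)$ and $w(1-a\theta_e)$.*
2. *Events that can occur together have disjoint pairs.*
3. *Given $\mathcal E_e$, flipping $\theta_e$ changes the law of the data by at most $1/2$ in total variation.*

*Then every estimator has $H^2$ risk at least $|I|\rho wa^2/8$ on one of the sources.*

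Flipping one bit in such a context gives, for a single token, a KL divergence of

$$2wa\log\frac{1+a}{1-a}\le5wa^2.\tag{3}$$

The next lemma performs the cancellation.

**Lemma 7.** *Let $u$ be uniform on a finite set $\mathcal Y$, let $\ell\ge1$ be an integer and $\kappa>0$, and put $\beta=\kappa/(4\ell^2)$. There is $\rho\ge1/e$ such that, for each distribution $q\le2u$, some random vector $\xi\in\mathbb R_{\ge0}^{\mathcal Y}$ satisfies:*

1. *With probability $\rho$ it is drawn as $\xi=\beta q$ (the dense case). Otherwise it has at most $\ell$ nonzero entries.*
2. *Always $\|\xi\|_1\le\ell\kappa$.*
3. *Its moments of degree at most $\ell$ do not depend on $q$.*

**Proposition 8.** *Let $\ell\ge\min\{m,\log_2(8k)\}$ be an integer with $2\ell+2\le r\le d$. For every $N$,*

$$\mathfrak R_{\rm H}\ge c\min\Big\{\frac{\min(1,r/m)}{\ell^3},\ \frac dN\Big\}.$$

**Proof.** *Construction.* Set

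$$G=\Big\lfloor\frac r{2\ell+2}\Big\rfloor,\quad T=\Big\lfloor\frac{d-1}{2G}\Big\rfloor,\quad\kappa=\min\Big\{\frac1{16m},\frac1{2G\ell}\Big\},\quad \beta=\frac{\kappa}{4\ell^2}.$$

Then $G\ge r/(8\ell)$ and $GT\ge d/8$. Take $G$ disjoint blocks of tokens, each a copy of $[T]\times\{\pm1\}$. At least one token is left over. Let $u_0$ be uniform on the leftover tokens.

For $\theta\in\{\pm1\}^{G\times T}$, define $q_g(i,\sigma)=(1+a\sigma\theta_{g,i})/(2T)$ on block $g$, with $a\le1/2$ chosen below. Draw $\xi_1,\dots,\xi_G$ independently from Lemma 7, using $q_g$ for $\xi_g$. The context is

$$p=\sum_g\xi_g+\Big(1-\sum_g\|\xi_g\|_1\Big)u_0.$$

The coefficient of $u_0$ is at least $1/2$.

*Rank.* Leftover tokens have embedding zero. Each block has its own $2\ell+2$ coordinates, which vanish on all other tokens. On a token $y=(i,\sigma)$ of block $g$, viewed also as an integer in $[d]$, they are $1,y,\dots,y^{2\ell}$ and $\sigma\theta_{g,i}$. The logarithm of a dense $\xi_g$ is a combination of the first and last of these. Every sparse $\xi_g$ is a limit of the form (1). The constant coordinates set the scale of each block relative to the leftover tokens. Hence all contexts lie in the closure of one family $\mathcal F_V$ of dimension at most $r$.

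*The corpus.* Flip a bit of block $g$ and condition on the other blocks. Write $p=p_0+\zeta$, where $p_0$ is the context with $\xi_g=0$ and $\zeta=\xi_g-\|\xi_g\|_1u_0$. The vector $\zeta$ is linear in $\xi_g$, and $\|\zeta\|_1\le2\ell\kappa\le\ell/(8m)$.

Expand $(p_0+\zeta)^{\otimes m}$. By Lemma 7, the terms with at most $\ell$ factors $\zeta$ have the same expectation before and after the flip. If $\ell\ge m$ there are no other terms. Otherwise the other terms have total $\ell_1$ norm at most

$$\sum_{j>\ell}\binom mj\Big(\frac{\ell}{8m}\Big)^j\le\sum_{j>\ell}(e/8)^j\le2^{-\ell}\le\frac1{8k}.$$

In both cases the law of the corpus changes by at most $1/8$ in total variation.

*The test document.* For a bit of block $g$, let $\mathcal E_e$ be the event that block $g$ of the test context is dense. Put $w=\beta/(2T)$ and $a^2=\min\{1/4,1/(40Nw)\}$. Given $\mathcal E_e$ and the other blocks, (3) and Pinsker's inequality show that the law of the test document changes by at most $1/4$. Lemma 6 gives

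$$\mathfrak R_{\rm H}\ge\frac{GTwa^2}{8e}\ge c\min\Big\{G\beta,\frac dN\Big\},\qquad G\beta=\min\Big\{\frac G{64m\ell^2},\frac1{8\ell^3}\Big\}.\tag{4}$$

The claim follows from $G\ge r/(8\ell)$. ∎

### 4.2 Upper bound overview

The upper bound in Theorem 2 is a covering argument of a standard kind.

**Lemma 9.** *Let $\mathcal P$ be the set of row-wise softmaxes of a $K\times d$ matrix whose entries are polynomials of degree at most two in $W$ real parameters. Let $P^*$ be any row-stochastic matrix. In each of $m$ rounds, draw one token from each row of $P^*$ in turn. There is a sequential predictor whose expected KL loss, averaged over the $Km$ steps, is at most*

$$\inf_{P\in\mathcal P}\frac1K\sum_iD_{\rm KL}(P_i^*\|P_i)+\frac{CW\log(Kdm)}{Km}.$$

Theorem 4(b) rests on a geometric fact. Once about $r/2$ suitable tokens are known to have non-negligible probability, the softmax family satisfies nearly exact *linear* relations. Two further tokens suffice to detect a linear relation. Let $t=\lfloor r/2\rfloor+1$, and for $S\in[d]^t$ write $p^S=\prod_{x\in S}p(x)$.

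**Lemma 10.** *Let $L\ge1$, and set*

$$\Delta=\lceil e^2(r+2)L\rceil,\qquad D=\binom{r+\Delta}r+1,\qquad D^*=t+(r+2)2^{r+1}D.$$

*For every $V\in\mathbb R^{d\times r}$ and every list $y_1,\dots,y_{D^*}$ of tokens, there are a position $j$, a tuple $S$ of $t$ entries at other positions, and coefficients $c_i\in[-1,1]$ such that*

$$p^S\Big(p(y_j)-\sum_{i\ne j}c_ip(y_i)\Big)^2\le D^2e^{-L}\qquad\text{for all }p\in\mathcal F_V.$$

**Lemma 11.** *Given a subspace $E\subseteq\mathbb R^d$ of dimension at most $b$ and $N$ samples from $p$, some estimator satisfies*

$$\mathbf E\,\mathrm{TV}(p,\hat p)\le C\Big(\inf_{f\in E}\|p-f\|_1+\sqrt{b/N}\Big).$$

### 4.3 The minimax rate

**Proof of Theorem 2.** *Upper bound.* The add-one estimator on the test document has KL risk at most $\log\frac{N+d}{N+1}\le\min\{\log d,\,d/N\}$. This follows from Jensen's inequality and $\mathbf E[1/(1+\mathrm{Bin}(N,x))]\le1/((N+1)x)$.

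For the remaining term, cut the test document to $m$ tokens and insert it at a uniformly random position among $K=k+1$ rows. Run Lemma 9 with $W=r(K+d)$, and output its prediction for that row in a uniformly random round. The rows are i.i.d., so the risk equals the average loss. This is at most $C\Lambda r(k+d)/(km)$.

*Lower bound.* Take $\ell=\lceil\log_2(8k)\rceil$, so that $2\ell+2\le r$. Proposition 8 gives the bound $c\min\{1,d/N,r/m\}/\log^3(2k)$.

It remains to obtain $c\min\{1,d/N,rd/(km)\}$. Form $\lfloor d/2\rfloor$ disjoint pairs of tokens, and let the source be uniform on $r$ types. Type $g$ gives pair $i$ the probabilities $(1\pm a\theta_{g,i})/d$, and gives $1/d$ to any leftover token. The $r$ log-probability vectors serve as the columns of $V$.

Let $\mathcal E_{g,i}$ be the event that the test context has type $g$. Even if all types are revealed, (3) bounds the KL divergence caused by a flip by $5(km/r+N)a^2/d$. Choose $a^2=\min\{1/4,\ d/(10(km/r+N))\}$. Lemma 6 with $\rho=1/r$ and $w=1/d$ gives risk at least $a^2/24$, as required.

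Neither lower bound uses $N\ge m$. The claim about bounded logits is proved in Appendix A.1. ∎

**Proof of Corollary 3.** Let $\psi_0$ be the minimum in the statement, and take $N=\lceil d/\psi_0\rceil\le dm$. Apply Lemma 9 to the test document alone, with the family $\mathcal F_{\hat V}$, $K=1$ and $W=R$. Output the prediction from a random round. The risk exceeds the left side of the corollary by at most $CR\log(dm)\psi_0/d$. By the lower bound just proved, some source makes the risk at least $c\psi_0/\log^3(2k)$. The condition on $R$ makes the excess at most half of this. ∎

### 4.4 The threshold

**Proof of Theorem 4.** Part (a) is Proposition 8 with $\ell=m$, together with $H^2\le2\,\mathrm{TV}$.

For (b), take $L=(2t+5)\log(dN)$ in Lemma 10. Then $D^*\le(Cr\log(dN))^r$. We may assume $N\ge64D^*$, since otherwise the claim is trivial. Put $b=\lceil(D^*)^{2/3}N^{1/3}\rceil\le N/2$.

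*The estimator.* Let $\Sigma_S=\int p^Spp^\top d\mu$. Its $(y,y')$ entry is the probability that a document begins with $(S,y,y')$. Since $m\ge t+2$, we can estimate it by its frequency $\hat\Sigma_S(y,y')$ in the corpus.

Call $y$ *predictable* from $y_1,\dots,y_b$ if there are $S\in\{y_1,\dots,y_b\}^t$ and $c(y)\in[-1,1]^b$ such that

$$z^\top\hat\Sigma_Sz\le2N^2e^{-L},\qquad z=e_y-\sum_ic_i(y)e_{y_i}.\tag{5}$$

Let $y_1,\dots,y_b$ be the first $b$ test tokens, and let $A$ be the set of tokens predictable from them. Fix one choice of $S$ and $c(y)$ for each $y\in A$. Let $E$ be the span of the $b$ vectors $(c_i(y)\mathbf 1\{y\in A\})_y$. Apply Lemma 11 to $E$ and the remaining test tokens.

*Most of the mass is predictable.* The expected sum of squared errors of all the frequencies is at most $1/k$, and $k\ge Ne^{2L}$. So with probability at least $1-1/N$, every error is at most $e^{-L}$. Fix such a corpus. As $\|z\|_1\le N$, we have

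$$|z^\top(\hat\Sigma_S-\Sigma_S)z|\le N^2e^{-L}.$$

In any list of $b+1$ tokens, fewer than $D^*$ entries fail to be predictable from the others. Otherwise Lemma 10, applied to $D^*$ failing entries, would give (5) for one of them, because $D\le N$. Exchangeability of $b+1$ draws from $p$ now yields $\mathbf E\,p(A^c)\le D^*/(b+1)$.

*The relations hold for the test context.* The vector $\zeta_S=\sqrt{p^S}\,p$ has second moment matrix $\Sigma_S$. It therefore lies in the range of $\Sigma_S$ almost surely, and $\mathbf E\,\zeta_S^\top\Sigma_S^+\zeta_S\le d$, where $\Sigma_S^+$ is the pseudoinverse. Sum over $S$ and apply Markov's inequality and Cauchy–Schwarz. With probability at least $1-1/N$,

$$p^S\langle z,p\rangle^2\le Nd^{t+1}\,z^\top\Sigma_Sz\qquad\text{for all $S$ and all }z.$$

Also, with probability at least $1-1/N$, we have $p(y_i)\ge1/(dN^2)$ for every $i\le b$. On these two events, every $y\in A$ satisfies

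$$\Big(p(y)-\sum_ic_i(y)p(y_i)\Big)^2\le(dN^2)^t\cdot Nd^{t+1}\cdot3N^2e^{-L}\le(dN)^{-2}.$$

Hence $\inf_{f\in E}\|p-f\|_1\le p(A^c)+1/N$. By Lemma 11, the risk is at most

$$C\big(D^*/b+\sqrt{b/N}+1/N\big)\le C'(D^*/N)^{1/3}.\qquad∎$$

## 5 Discussion

For $k\le2^{r/2-5}$, the worst-case cost of the contexts in a softmax model must be paid, up to logarithms, even when only the token embeddings are wanted. With unrestricted $k$ and fixed $r$, convex geometry decides what can be learned. Neighborly polytopes hide the embeddings below length $r/2$, and Radon partitions expose usable relations just above it.

Several questions remain. Theorem 4 leaves three document lengths undecided. When $r/m$ is the dominant term of Theorem 2, our bounds place the total variation risk only between $r/m$ and $\sqrt{r/m}$, up to logarithms. Our lower bound of order $r/m$ does not cover logits bounded by an absolute constant, as assumed in [RAG], or restricted context distributions such as Gaussians. We also make no claim about computational efficiency.

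## A Proofs

### A.1 Lower bounds

**Proof of Lemma 6.** Draw $\theta$ uniformly. On $\mathcal E_e$, the restriction of $\sqrt p$ to the pair takes one of two values. Their squared distance is $2w(\sqrt{1+a}-\sqrt{1-a})^2\ge2wa^2$. Guess $\theta_e$ by the value nearer to $\sqrt{\hat p}$. Given $\mathcal E_e$, the guess is wrong with probability at least $1/4$, and then the pair contributes at least $wa^2/2$ to $H^2$. By disjointness we may sum over $e$. ∎

**Proof of Lemma 7.** On polynomials of degree at most $\ell$, with the supremum norm on $[0,\kappa]$, the functional $g\mapsto g'(0)$ has norm at most $2\ell^2/\kappa$ by Lemma 12. The Hahn–Banach and Riesz theorems give a signed measure $\nu$ on $[0,\kappa]$ with $\|\nu\|\le2\ell^2/\kappa$ and $\int g\,d\nu=g'(0)$ for all such $g$.

Map a list $((x_1,y_1),\dots,(x_j,y_j))$ to the vector $\sum_ix_ie_{y_i}$. Let $\nu_q$ and $\bar\nu$ be the images under this map of

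$$\sum_{j=0}^\ell\frac{\beta^j}{j!}(\nu\otimes q)^{\otimes j}\qquad\text{and}\qquad\sum_{j=0}^\ell\frac{\beta^j}{j!}(|\nu|\otimes2u)^{\otimes j}.$$

Both are carried by vectors with at most $\ell$ nonzero entries and $\ell_1$ norm at most $\ell\kappa$. Since $q\le2u$, we have $\bar\nu-\nu_q\ge0$. The mass $Z$ of $\bar\nu$ satisfies $1\le Z\le e^{2\beta\|\nu\|}\le e$.

Let $F$ be a polynomial on $\mathbb R^{\mathcal Y}$ of degree at most $\ell$. Integrating $F(\sum_ix_ie_{y_i})$ against $\nu^{\otimes j}$ gives $\partial_{y_1}\cdots\partial_{y_j}F(0)$. Taylor's formula therefore yields

$$\int F\,d\nu_q=F(\beta q).$$

In particular, $\nu_q$ has total mass one. So $Z^{-1}(\delta_{\beta q}+\bar\nu-\nu_q)$ is a probability measure. Under it $F$ has mean $Z^{-1}\int F\,d\bar\nu$, which does not depend on $q$. Take $\rho=1/Z$. ∎

**Proof of the last claim of Theorem 2.** The construction with $r$ types has all probabilities at least $1/(2d)$. So only Proposition 8, with $\ell=\lceil\log_2(8k)\rceil$, needs to be modified.

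By Hoeffding's inequality for random sign vectors, there are unit vectors $\phi_y\in\mathbb R^s$, with $s=\lceil C\ell^2\log d\rceil$, such that $|\langle\phi_y,\phi_{y'}\rangle|\le1/(4\ell)$ for $y\ne y'$. In each block, replace the coordinates $y,\dots,y^{2\ell}$ by $\phi_y$. Now take $G=\lfloor r/(s+2)\rfloor\ge cr/\Lambda^3$. The argument for (4) is unchanged and gives the bound $c\Lambda^{-5}\min\{1,d/N,r/m\}$. It remains to approximate the contexts within the new family.

Dense blocks are still represented exactly. Let $L=C'\Lambda$, and let $\xi$ be a sparse block with support $A$. Seek $z=\sum_{x\in A}c_x\phi_x$ with

$$\langle\phi_y,z\rangle=2L+\log\max\{\xi(y),e^{-L}\}\in[L,2L]\qquad(y\in A).$$

The Gram matrix differs from the identity by at most $1/4$ in the $\ell_\infty$ operator norm. So a solution exists with $|c_x|\le8L/3$. For $y\notin A$ we then have $|\langle\phi_y,z\rangle|\le2L/3$.

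Thus the weights $\exp(\langle\phi_y,z\rangle-2L)$ lie in $[\xi(y),\xi(y)+e^{-L}]$ and are at least $e^{-3L}$. For large $C'$, dense and leftover tokens also have weight at least $e^{-3L}$. After normalization, the context lies in $\mathcal F_V$, has all probabilities at least $e^{-3L}/2$, and has moved by at most $de^{-L}$ in total variation. By (2), a large enough absolute constant $C'$ preserves half of the bound. ∎

### A.2 Upper bounds

**Proof of Lemma 9.** Put $n=Km$ and $L=\lceil\log(dn)\rceil$. For a logit matrix $B$ with softmax $P$, let

$$g_{iy}=\max_{y'}B_{iy'}-B_{iy},\qquad\tilde g_{iy}=\min\{\lfloor ng_{iy}\rfloor/n,\ L\},$$

and let $Q$ have rows proportional to $e^{-\tilde g_{iy}}$. We have $e^{-g_{iy}}\le e^{-\tilde g_{iy}}\le e^{1/n}e^{-g_{iy}}+e^{-L}$ and $\sum_ye^{-g_{iy}}\ge1$. Hence $P\le(e^{1/n}+1/n)Q\le e^{2/n}Q$ entrywise.

The matrix $Q$ is determined by the signs of the polynomials $B_{iy'}-B_{iy}-j/n$ for $1\le j\le nL$. By Lemma 13, the set $\mathcal Q$ of such matrices has $\log|\mathcal Q|\le CW\log(Kdm)$.

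Predict with the Bayes mixture under the uniform prior on $\mathcal Q$. By the chain rule, the total expected loss is the KL divergence from the law of the data to the mixture. The mixture dominates $1/|\mathcal Q|$ times each component. So for every $P\in\mathcal P$, the total loss is at most $m\sum_iD_{\rm KL}(P_i^*\|P_i)+2+\log|\mathcal Q|$. ∎

**Proof of Lemma 10.** Say that $S$ *controls* $y$ if $p(y)\ge(p^S)^{r+2}$ for all $p\in\mathcal F_V$.

Consider any $r+2$ positions of the list. By Lemma 14, they contain disjoint sets $J,J'$ with convex weights such that

$$\sum_{i\in J}\alpha_iv_{y_i}=\sum_{i\in J'}\alpha'_iv_{y_i}.$$

We may assume $|J|\le t$. Choose $j\in J'$ with $\alpha'_j\ge1/(r+2)$. Since $f=-\log p$ is nonnegative and affine in the embedding,

$$f(y_j)\le(r+2)\sum_{i\in J'}\alpha_i'f(y_i)=(r+2)\sum_{i\in J}\alpha_if(y_i)\le(r+2)\sum_{i\in J}f(y_i).$$

Enlarge $J$ to $t$ of the $r+2$ positions, avoiding $j$. The resulting tuple controls $y_j$.

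It follows that a uniformly random set of $t$ positions controls a uniformly random other position with probability at least $1/((r+2)2^{r+1})$. So some $S$ controls at least $D$ other positions.

Polynomials of degree at most $\Delta$ on $\mathbb R^r$ form a space of dimension $D-1$. Hence there is a nonzero vector $(a_i)$ on $D$ controlled positions with $\sum_ia_iF(v_{y_i})=0$ for every such polynomial $F$. Scale it so that $a_j=1=\max_i|a_i|$ for some $j$. Put $c_i=-a_i$ on the other chosen positions and $c_i=0$ elsewhere.

If $p^S\le e^{-L}$, the claim follows from $|\sum_ia_ip(y_i)|\le D$. Otherwise $0\le f(y_i)\le(r+2)L$ at the controlled positions. On this interval, the Taylor polynomial of $e^{-x}$ of degree $\Delta$ has error at most

$$\Big(\frac{e(r+2)L}{\Delta+1}\Big)^{\Delta+1}\le e^{-L}.$$

Composed with $f$, it is a polynomial of degree at most $\Delta$ in $v_y$. Therefore $|\sum_ia_ip(y_i)|\le De^{-L}$, and the claim follows. ∎

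**Proof of Lemma 11.** Let $\mathcal A=\{\{f>0\}:f\in E\}$ and $\|f\|_{\mathcal A}=\sup_{A\in\mathcal A}|\sum_{y\in A}f(y)|$. Every $f\in E$ has $\|f\|_1\le2\|f\|_{\mathcal A}$. Let $\bar p$ be the empirical distribution, and let $\hat f\in E$ minimize $\|\hat f-\bar p\|_{\mathcal A}$. For every $f\in E$,

$$\|\hat f-f\|_1\le4\|f-\bar p\|_{\mathcal A}\le4\|f-p\|_1+4\|p-\bar p\|_{\mathcal A}.$$

Apply Lemma 15. Projecting $\hat f$ onto the simplex in $\ell_1$ at most doubles its error. ∎

**Proof of Proposition 1.** Let $\Sigma=\int pp^\top d\mu$, and let $\hat\Sigma$ be the symmetrized empirical law of the first two tokens. Then $\mathbf E\|\hat\Sigma-\Sigma\|_F^2\le1/k$. Let $\Pi$ project onto the true subspace, and let $\hat\Pi$ project onto the top $r$ eigenvectors of $\hat\Sigma$. Then

$$\int\|p-\hat\Pi p\|_2^2\,d\mu=\langle\Pi-\hat\Pi,\Sigma\rangle\le\langle\Pi-\hat\Pi,\Sigma-\hat\Sigma\rangle\le\sqrt{2r}\,\|\Sigma-\hat\Sigma\|_F.$$

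So $\mathbf E\|p-\hat\Pi p\|_1\le(2rd^2/k)^{1/4}$. Apply Lemma 11 to the range of $\hat\Pi$. ∎

### A.3 Complete failure for short documents

**Proof of Theorem 5.** The contexts will concentrate near random polynomial curves. A document of length $m$ cannot resolve the fine position of a token relative to its curve, and sparse contexts remove what little it does reveal. Fix an integer $Q\ge(20/\gamma)^2$ and put $\delta=\gamma/(4(2e)^m)$.

*Step 1: a nearly invariant source.* Let $\mathcal X=[T]\times\{-JQ,\dots,JQ-1\}$, with $T$ and $J$ chosen below. Divide it into cells $\{\tau\}\times\{jQ,\dots,jQ+Q-1\}$. Let $z$ be a polynomial of degree below $m$ with i.i.d. $\mathcal N(0,s^2)$ coefficients. Put

$$w_z(\tau,y)=e^{-(y-z(\tau))^2/2},\qquad Z_z=\sum_{x\in\mathcal X}w_z(x),\qquad b_z=w_z/Z_z.$$

Let $\pi$ be the Gaussian law of $z$ reweighted in proportion to $Z_z^m$. Then $M=\int b_z^{\otimes m}d\pi$ is proportional to $F(\mathbf x)=\mathbf E\prod_iw_z(x_i)$, with the expectation under the Gaussian law.

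Let $\omega(\mathbf x)$ be the oscillation of $M$ on the product of cells containing $\mathbf x$. We choose $T$, $s$ and $J$, depending only on $m$ and $\gamma$, so that

$$\sum_{\mathbf x\in\mathcal X^m}\omega(\mathbf x)\le\delta.\tag{6}$$

First take $J=\infty$. For every real $u$, the sum $\sum_{y\in\mathbb Z}e^{-(y-u)^2/2}$ lies in $[2,3]$. So for each $\boldsymbol\tau\in[T]^m$, the sum of $F$ over $\mathbf y$ lies in $[2^m,3^m]$.

At most $m^2T^{m-1}$ tuples $\boldsymbol\tau$ have a repeated entry. Together they contribute at most $m^2(3Q/2)^m/T$ to (6). Choose $T$ to make this at most $\delta/3$.

If $\boldsymbol\tau$ has distinct entries, its Vandermonde matrix $\Phi$ is invertible. As a function of $\mathbf y$, $F$ is $(2\pi)^{m/2}$ times the density of $\mathcal N(0,I+s^2\Phi\Phi^\top)$. For $s\ge1$, its gradient has norm at most $C's^{-m-1}e^{-c'\|\mathbf y\|^2/s^2}$, with constants depending on $m$ and $T$. These tuples therefore contribute $O(1/s)$ to (6). Choose $s$ to make this at most $\delta/3$.

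Finally, truncation removes whole cells, and the normalizing constant converges as $J\to\infty$. So (6) holds for some finite $J$.

*Step 2: hidden shifts.* Use $W=\lfloor d/|\mathcal X|\rfloor$ copies of $\mathcal X$ as the vocabulary, and give leftover tokens probability zero. For $\theta\in\mathbb Z_Q^W$, let $\theta_jx$ be the cyclic shift of $x$ by $\theta_j$ within its cell. Define

$$p_z^\theta(x,j)=b_z(\theta_jx)/W.$$

Let $\pi_\theta$ be the law of this context for $z\sim\pi$, and let $M_\theta$ be the resulting law of a document. By (6),

$$\sum_{\mathbf y\in[d]^m}\max_\theta|M_\theta(\mathbf y)-M_0(\mathbf y)|\le\delta.$$

Write $\theta_jx=(\tau,y')$. Up to a constant, $\log p^\theta_z$ is a combination of $y'^2$, of $y'\tau^i$ for $0\le i<m$, and of $\tau^i$ for $1\le i\le2m-2$. With one more coordinate to suppress leftover tokens, this uses $3m$ coordinates. By (1), another $2m$ coordinates put every distribution on at most $m$ tokens in the closure of the family.

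*Step 3: exact cancellation.* By polarization, the symmetrization of $e_{y_1}\otimes\dots\otimes e_{y_m}$ equals

$$\frac1{m!}\sum_{\emptyset\ne S\subseteq[m]}(-1)^{m-|S|}|S|^m\Big(\frac1{|S|}\sum_{i\in S}e_{y_i}\Big)^{\otimes m}=\int p^{\otimes m}d\nu_{\mathbf y}.$$

Here $\nu_{\mathbf y}$ is a signed measure on distributions with at most $m$ atoms, and $\|\nu_{\mathbf y}\|\le(2e)^m$. Set

$$\nu_\theta=\sum_{\mathbf y}(M_0-M_\theta)(\mathbf y)\,\nu_{\mathbf y},\qquad\bar\nu=\sum_{\mathbf y}\max_{\theta'}|(M_0-M_{\theta'})(\mathbf y)|\,|\nu_{\mathbf y}|.$$

Then $\bar\nu+\nu_\theta\ge0$ and $\|\bar\nu\|\le\gamma/4$. Since $M_0-M_\theta$ is a symmetric tensor, $\int p^{\otimes m}d\nu_\theta=M_0-M_\theta$. Thus

$$\mu_\theta=\frac{\pi_\theta+\bar\nu+\nu_\theta}{1+\|\bar\nu\|}$$

is a source whose document law does not depend on $\theta$.

*Step 4: the risk.* Draw $\theta$ uniformly. The corpus is independent of $\theta$. With probability at least $1-\gamma/4$, the test context comes from $\pi_\theta$. Condition on this event, on $z$ and on the data.

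The test document visits at most $N$ copies, whose total mass is at most $N/W$. The shifts of the other copies are still uniform.

Within a cell, a point at distance $i$ from the heaviest point has relative weight at most $e^{-i(i-1)/2}$. Since $1+2\sum_{i\ge1}e^{-i(i-1)/4}\le5$, every token of an unvisited copy satisfies

$$\mathbf E\sqrt{p(x,j)}\le\frac5Q\sqrt{b_z(\text{cell of }x)/W}.$$

The squares of the right side sum to $25/Q$ over all tokens. Using $\min(p,\hat p)\le\sqrt{p\hat p}$ and Cauchy–Schwarz,

$$\mathbf E[1-\mathrm{TV}(p,\hat p)]=\mathbf E\sum_y\min\{p(y),\hat p(y)\}\le\frac NW+\frac5{\sqrt Q}.$$

Take $A=8|\mathcal X|/\gamma$, so that $N/W\le\gamma/4$. The risk is then at least $1-3\gamma/4$. By (2), the bound $1-\gamma$ holds for sources in (M2). ∎

## B Mathematical tools

**Lemma 12** (A. A. Markov; see [Riv74])**.** *A polynomial $g$ of degree at most $\ell$ satisfies $\max_{[0,\kappa]}|g'|\le(2\ell^2/\kappa)\max_{[0,\kappa]}|g|$.*

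**Lemma 13** ([War68]; see [Mat02, Section 6.2])**.** *Any $M$ real polynomials of degree at most two in $W$ variables realize at most $(CM)^W$ sign vectors in $\{-,0,+\}^M$.*

**Lemma 14** (Radon; see [Mat02, Section 1.3])**.** *Any list of $r+2$ points in $\mathbb R^r$ has two disjoint sublists whose convex hulls intersect.*

**Lemma 15** (see [DL01, Chapters 3 and 4])**.** *If $E$ is a vector space of functions of dimension at most $b$, then $\mathcal A=\{\{f>0\}:f\in E\}$ has VC dimension at most $b$. The empirical distribution $\bar p$ of $N$ samples from $p$ then satisfies $\mathbf E\sup_{A\in\mathcal A}|\bar p(A)-p(A)|\le C\sqrt{b/N}$.*
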